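# Adaptive Search at Every False Alarm Level: When Can Exhaustive Search Be Beaten?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage adaptive search for sparse targets has been observed to detect better than an exhaustive search at low false alarm levels, and worse at high ones. We ask whether this crossing of the receiver operating characteristic (ROC) curves can be avoided. We consider independent cells, static target returns drawn from a known distribution, Gaussian noise, and a total energy constraint. The answer depends only on whether the direction of the return, i.e., its sign or phase, is known. If it is known, every adaptive linear measurement scheme obeys a conservation law: its signal to noise ratio (SNR) gain, averaged over the fraction of cells declared to be targets, is at most one. This holds at any SNR and for any number of cells, and it makes the crossing unavoidable. If the direction is not known and the number of cells is large, a randomized two-stage policy has a strictly higher detection probability at every false alarm level. For Rayleigh targets, with the numbers of cells and stages unrestricted, the largest SNR gain available at all levels simultaneously tends to an explicit constant, about 2.21 dB, as the SNR tends to zero.

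## I. Introduction

Adaptive search moves sensing energy from cells that look empty to cells that look occupied. Bashan, Raich and Hero [1] formulated this as the minimization of a convex cost over an unknown region of interest (ROI), and derived the two-stage policy ARAP. They also compared ROC curves. In their simulations ARAP beat an exhaustive search, which gives equal energy to all cells, at false alarm levels below roughly 30%. Above that level it lost, and tuning the parameter of the cost did not make it win.

The whole ROC curve matters when data are collected before the threshold is chosen. A radar scan may feed both an alarm, which tolerates few false detections, and a tracker, which tolerates many. A medical image may be read once to confirm a tumor and once to exclude it. A policy with a uniformly higher ROC curve would serve all these users better. Does one exist?

Call the returns *coherent* if their direction is known, as for the positive returns assumed in [1]. In the model of Section II, our contributions are the following.

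(i) For coherent returns, the SNR gain of any adaptive policy, averaged along its ROC curve, is at most one (Theorem 1). The crossing seen in [1] is therefore not a defect of ARAP. We deduce a tradeoff between estimation and detection that is sharp in the limit of many cells and high SNR.

(ii) For every other distribution of returns, at every SNR, a randomized two-stage policy beats exhaustive search at all false alarm levels once the number of cells is large (Theorem 2).

(iii) For Rayleigh targets we compute the low SNR limit of the best uniform gain (Theorem 3).

Section II sets up the problem. Sections III, IV and V treat (i), (ii) and (iii), and Section VI concludes. The longer proofs are in the appendices.

### A. Related work

Wei and Hero extend ARAP to more stages [2] and bound its estimation gain [3]. Wei [4] allocates effort to minimize one Bayes risk. Distilled sensing [5] and Castro's lower bounds [6] give asymptotic conditions for support recovery. Arias-Castro et al. [7] bound the Hamming error of arbitrary adaptive linear measurements. We borrow their device of revealing all cells but one. These works fix a loss or an asymptotic error criterion, whereas we compare whole ROC curves.

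At a single operating point, sequential tests save energy [8]; Doerks et al. [9] bound the saving for Brownian motion. Dominance at all operating points is Blackwell's order [10]. For two simple hypotheses, Wald's identity shows that a more informative sequential experiment cannot have a smaller mean length; see [11], [12] for developments. For a *known* amplitude, the linear case of Theorem 1 follows from that identity and Talagrand's transport inequality [13]. With a random amplitude the likelihood ratio is time-inhomogeneous, and the divergence no longer determines the energy spent. To our knowledge, the conservation law for random amplitudes and its converse are new.

Lemma 2 is a special case of a monotonicity property due to Ekström and Vaicenavicius [14]. The local time comparison in Theorem 1 follows the idea behind the optimality of Root's Skorokhod embedding [15], [16]. Square-root boundaries, used in Theorem 3, were used by Davis [17] to obtain sharp martingale inequalities.

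Finally, Imbens et al. [18] show that uniform allocation is inadmissible for best-arm identification with three or more arms. Their criterion is a large deviation exponent, while Theorems 1 and 2 hold at a finite SNR.

## II. Problem formulation

There are $Q$ cells. The ROI indicators $I_i$ are i.i.d. Bernoulli with mean $p\in(0,1)$. The returns $\theta_i$ are i.i.d. with a known law $F$ on $\mathbb R^d\setminus\{0\}$, independent of the indicators and constant in time. Real returns have $d=1$ and complex returns have $d=2$. We call $F$ *coherent* if it is concentrated on a half-line $\{s\omega:s>0\}$. No moment condition is imposed.

A policy takes a fixed finite number of measurements

$$y(k)=\sum_{i=1}^Q h_i(k)\theta_iI_i+n(k), \tag{1}$$

with independent standard Gaussian noise vectors $n(k)$. The beam $h(k)\in\mathbb R^Q$ may depend on past observations and on an independent random seed. The cumulative effort of cell $i$ is $\Lambda(i)=\sum_kh_i(k)^2$. The policy has *budget* $r$ if $\sum_i\Lambda(i)\leqslant Qr$ almost surely. It is *cellwise* if each beam involves only one cell. A *stage* is a batch of measurements chosen together. Exhaustive search gives effort $r$ to each cell, so $r$ measures SNR.

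Let $N$ be a uniformly random cell, let $\Lambda=\Lambda(N)$, and let $P_j$ and $\mathrm E_j$ denote conditioning on $I_N=j$. The budget implies

$$(1-p)\mathrm E_0\Lambda+p\,\mathrm E_1\Lambda\leqslant r. \tag{2}$$

The *data* consist of $N$, the seed, and all observations. Let $\beta(\alpha)$ be the largest power of a level $\alpha$ test of $P_0$ against $P_1$ based on the data. This is the ROC curve pooled over cells. Let $\beta_t$ be the ROC curve of exhaustive search with effort $t$ per cell. For $0<\alpha<1$, define the *equivalent energy*

$$\rho(\alpha)=\sup\{t>0:\beta_t(\alpha)<\beta(\alpha)\},\qquad \sup\emptyset=0. \tag{3}$$

Thus $\rho(\alpha)/r$ is the SNR gain at level $\alpha$.

For $t>0$ put

$$L(t,x)=\int e^{\theta\cdot x-|\theta|^2t/2}\,dF(\theta),\qquad a(t,x)=|\nabla L(t,x)|^2 .$$

The function $L$ is real analytic, strictly decreasing in $t$, unbounded in $x$, and at most $e^{|x|^2/2t}$. It satisfies $\mathcal AL=0$, where $\mathcal A=\partial_t+\frac12\nabla^2$. We write $\langle\cdot\rangle$ for the average under the law obtained by normalizing the integrand. Differentiation gives, for polynomials $\psi(\theta)$,

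$$\nabla\log L=\langle\theta\rangle,\quad \partial_t\log L=-\tfrac12\langle|\theta|^2\rangle,\quad \nabla\langle\psi\rangle=\mathrm{Cov}(\psi,\theta),\quad \partial_t\langle\psi\rangle=-\tfrac12\mathrm{Cov}(\psi,|\theta|^2). \tag{4}$$

For a standard Brownian motion $W$ in $\mathbb R^d$, the process $L_t=L(t,W_t)$, with $L_0=1$, is a positive continuous martingale. Let $R$ be the likelihood ratio $dP_1/dP_0$ of the data.

*Lemma 1:* Under $P_0$, any policy can be realized together with a Brownian motion $W$, in a suitable filtration, so that $\tau=\Lambda$ is a bounded stopping time and $R=\mathrm E_0\{L_\tau\mid\text{data}\}$. Moreover, $\mathrm E_1K(\Lambda)=\mathrm E_0\{L_\tau K(\tau)\}$ for all $K\geqslant0$. If the policy is cellwise, then $R=L_\tau$.

*Proof:* Enlarge the data by revealing $\theta_iI_i$ for $i\neq N$. These values have the same law under $P_0$ and $P_1$. Subtracting their contribution from (1) leaves $z(k)=h_N(k)\theta_NI_N+n(k)$. Hence the enlarged data have likelihood ratio $L(\Lambda,X)$, where $X=\sum_kh_N(k)z(k)$. For a cellwise policy this is a function of the original data.

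Under $P_0$, put $N$, the seed, the revealed values and a spare Gaussian sequence into the initial $\sigma$-field. Let $\tau_0=0$ and $\tau_k=\tau_{k-1}+h_N(k)^2$. Generate $n(k)$ as $(W_{\tau_k}-W_{\tau_{k-1}})/h_N(k)$, or take the $k$th spare variable if $h_N(k)=0$. Each increment of time is known at $\tau_{k-1}$, so $\tau_k$ is a stopping time. By the strong Markov property the noise has the right law. Finally, $(\Lambda,X)=(\tau,W_\tau)$. ■

Define $C(\ell)=\mathrm E_0(R-\ell)_+$ and $C_t(\ell)=\mathrm E_0(L_t-\ell)_+$. The Neyman–Pearson lemma gives

$$C(\ell)=\max_\alpha[\beta(\alpha)-\ell\alpha],\qquad \beta(\alpha)=\min_{\ell\geqslant0}[C(\ell)+\ell\alpha]\quad(\alpha>0), \tag{5}$$

and a minimizer satisfies

$$P_0(R>\ell)\leqslant\alpha\leqslant P_0(R\geqslant\ell). \tag{6}$$

The same relations link $C_t$, $\beta_t$ and $L_t$. By Lemma 1 and Jensen's inequality,

$$C(\ell)\leqslant\mathrm E_0(L_\tau-\ell)_+. \tag{7}$$

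## III. A conservation law for coherent returns

In this section $F$ is coherent. Projecting on its half-line, we may take $d=1$ and $\theta>0$. With $\Phi$ the normal distribution function,

$$\beta_t(\alpha)=\int\Phi\big(\Phi^{-1}(\alpha)+\theta\sqrt t\big)\,dF(\theta).$$

This increases strictly from $\alpha$ to $1$ with $t$. Since $0<R<\infty$, the curve $\beta$ is continuous, $\beta(0)=0$, and $\beta(\alpha)<1$ for $\alpha<1$. Hence $\rho$ is finite and continuous on $(0,1)$, and $\beta(\alpha)=\beta_{\rho(\alpha)}(\alpha)$.

*Theorem 1:* Let $F$ be coherent. For any $Q$, any policy with budget $r$, and any convex nondecreasing $K$ with $K(0)=0$,

$$\int_0^1K(\rho(\alpha))\,d\alpha\leqslant\mathrm E_0K(\Lambda),\qquad \int_0^1K(\rho(\alpha))\,d\beta(\alpha)\leqslant\mathrm E_1K(\Lambda). \tag{8}$$

In particular, parameterize the ROC curve by the expected fraction of flagged cells, $q=(1-p)\alpha+p\beta(\alpha)$. Then

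$$\int_0^1\frac{\rho}{r}\,dq\leqslant1. \tag{9}$$

Consequently, if $\beta\geqslant\beta_r$ everywhere, then $\beta=\beta_r$.

The proof uses the fact that, at a given likelihood level, information arrives fastest early on. For $t>0$, $L(t,\cdot)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $\tilde a(t,\ell)$ be the value of $a(t,x)$ at the point where $L(t,x)=\ell$.

*Lemma 2 (cf. [14]):* The function $\tilde a(t,\ell)$ is nonincreasing in $t$.

*Proof:* By (4), along the curve $L=\ell$ we have $dx/dt=\langle\theta^2\rangle/(2\langle\theta\rangle)$ and $\tilde a=\ell^2\langle\theta\rangle^2$. Also by (4),

$$\frac{d\langle\theta\rangle}{dt}=\frac{\langle\theta^2\rangle^2-\langle\theta\rangle\langle\theta^3\rangle}{2\langle\theta\rangle}.$$

Since $\theta>0$, this is nonpositive by the Cauchy–Schwarz inequality. ■

*Proof of Theorem 1:* Let $A_t^\ell$ be the local time of the martingale $L_t$ at level $\ell$. We use two standard facts [19, Ch. VI, §1]. First, Tanaka's formula and localization give, for a bounded stopping time $\sigma$,

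$$\mathrm E_0(L_\sigma-\ell)_+=(1-\ell)_++\tfrac12\mathrm E_0A^\ell_\sigma.$$

Second, the occupation formula gives, for Borel $g\geqslant0$,

$$\int_0^\infty\!\!\int_0^\infty g(t,\ell)\,dA_t^\ell\,d\ell=\int_0^\infty g(t,L_t)\,\tilde a(t,L_t)\,dt. \tag{10}$$

For each $\ell$, define two atomless measures on $(0,\infty)$:

$$\mu_\ell(dt)=\mathrm E_0\{1_{\{t\leqslant\tau\}}\,dA_t^\ell\},\qquad \nu_\ell(dt)=1_{\{C_t(\ell)<C(\ell)\}}\,\mathrm E_0\{dA_t^\ell\}.$$

For every $t\geqslant0$,

$$\mu_\ell(t,\infty)=2\mathrm E_0(L_\tau-\ell)_+-2\mathrm E_0(L_{\tau\wedge t}-\ell)_+\geqslant2\big(C(\ell)-C_t(\ell)\big)_+\geqslant\nu_\ell(t,\infty).$$

The first inequality uses (7) and optional sampling. The second holds because $\mathrm E_0\{dA_t^\ell\}=2\,d_tC_t(\ell)$, and $C_t(\ell)$ is continuous and nondecreasing in $t$.

Therefore $\int g\,d\mu_\ell\geqslant\int g\,d\nu_\ell$ for every $g\geqslant0$ that is nondecreasing in $t$. By Lemma 2 we may take $g=K'(t)\ell^j/\tilde a(t,\ell)$, for $j=0,1$. Integrating over $\ell$, and using (10) and Lemma 1, we obtain

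$$\mathrm E_jK(\Lambda)=\mathrm E_0\int_0^\tau K'(t)L_t^j\,dt\geqslant\int_0^\infty K'(t)\,\mathrm E_0\{L_t^j;\ C_t(L_t)<C(L_t)\}\,dt. \tag{11}$$

Fix $t$, and let $S_t=\{\alpha:\beta(\alpha)>\beta_t(\alpha)\}=\{\rho>t\}$. The variable $\alpha_t=1-\Phi(W_t/\sqrt t)$ is uniform on $(0,1)$, and $L_t=\beta_t'(\alpha_t)$. By (5),

$$C_t(L_t)=\beta_t(\alpha_t)-L_t\alpha_t,\qquad C(L_t)\geqslant\beta(\alpha_t)-L_t\alpha_t.$$

So the event in (11) contains $\{\alpha_t\in S_t\}$. The inner expectation is then at least $\int_{S_t}d\alpha$ for $j=0$, and at least $\int_{S_t}d\beta_t$ for $j=1$. The curves $\beta$ and $\beta_t$ agree at the endpoints of each component of the open set $S_t$, so $\int_{S_t}d\beta_t=\int_{S_t}d\beta$. Fubini's theorem now gives (8).

Taking $K(t)=t$ and using (2) gives (9). If $\beta\geqslant\beta_r$, then $\rho\geqslant r$, and (9) and continuity force $\rho\equiv r$. ■

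*Discussion:* By (9), a gain of $\gamma$ or more is possible only on a set of flagging fractions $q$ of measure at most $1/\gamma$. Large gains are thus compatible with sparse problems, where small $q$ is of interest, but they are paid for elsewhere on the curve.

The cost in [1], with all weight on the ROI, is $J=\sum_iI_i/\Lambda(i)$. Define the estimation gain and the mean detection gain by

$$G_e=\frac{Qp/r}{\mathrm EJ}=\frac1{r\,\mathrm E_1\{1/\Lambda\}},\qquad G_d=\frac1r\int_0^1\rho(\alpha)\,d\alpha.$$

*Corollary 1:* For coherent $F$, every policy with budget $r$ satisfies

$$pG_e+(1-p)G_d\leqslant1. \tag{12}$$

For each $\gamma\in(0,1)$, there are two-stage policies with $\rho\geqslant\gamma r$ at all levels and $pG_e+(1-p)\gamma\to1$, as $Q\to\infty$ and then $r\to\infty$.

*Proof:* Jensen's inequality gives $\mathrm E_1\Lambda\geqslant rG_e$, and (8) gives $\mathrm E_0\Lambda\geqslant rG_d$. Substitute these in (2).

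For the second claim, give effort $\gamma r$ to each cell, which ensures $\rho\geqslant\gamma r$. Share the rest equally among the cells whose statistic $X$ exceeds $(\gamma r)^{3/4}$. Both error probabilities of this selection vanish as $r\to\infty$. By the law of large numbers, $\Lambda/r\to\gamma+(1-\gamma)/p$ in $P_1$-probability. Since $r/\Lambda\leqslant1/\gamma$, the gain $G_e$ has the same limit. ■

Hence any policy that improves on exhaustive search in the cost $J$ has $G_d<1$. Approaching the oracle gain $G_e=1/p$ forces $G_d\to0$.

## IV. Search policies that improve the ROC curve

*Theorem 2:* Fix $F$, $p$ and $r>0$.

(a) If $F$ is not coherent, then for all sufficiently large $Q$ there is a randomized two-stage cellwise policy, with budget $r$ and a uniform first stage, such that $\beta(\alpha)>\beta_r(\alpha)$ for every $\alpha\in(0,1)$.

(b) If $F$ is coherent and $\mathcal I\subset(0,1)$ is any nonempty open interval, the same holds for every $\alpha\in(0,1)\setminus\mathcal I$.

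Part (b) shows that the loss required by Theorem 1 can be confined to any chosen range of levels. The figure of 30% is not intrinsic.

### A. The policy

Take a point $x_0$ with $\nabla L(r,x_0)\neq0$. Put $\ell_0=L(r,x_0)$ and $\ell_{\min}=\inf_xL(r,x)$, and choose $\ell_{\min}<\ell_1<\ell_0<\ell_2$. Let $B$ be a closed ball around $x_0$, so small that $L(r,B)\subset(\ell_1,\ell_2)$ and one directional derivative of $L(r,\cdot)$ is positive on $B$. Let $v,w_+,w_-\geqslant0$ be smooth and supported in the interior of $B$, with $2v+w_++w_-\leqslant\frac12$. Let $\eta,\delta>0$ be small.

*Algorithm 1:*

Step 1: Give effort $r-\delta$ to each cell, and compute $X=\sqrt{r-\delta}\,y$ from its observation $y$.

Step 2: Independently for each cell, draw a planned total effort. It equals $r\pm\delta$ with probability $v(X)$ each, $r\pm\delta^2$ with probability $w_\pm(X)$, $2r$ with probability $\eta\delta^2$, and $r$ otherwise.

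Step 3: If the plans sum to at most $Qr$, carry them out in one further stage. Otherwise bring every cell to effort $r$.

The weights $v$ and $w_\pm$ are used to save energy, and the rare long looks spread the saving over the ROC curve. Let $\varphi_t$ be the density of $W_t$, and put

$$V=v\varphi_r,\qquad U=(w_+-w_-)\varphi_r,\qquad \bar L=1-p+pL.$$

In the rest of this section, functions of $(t,x)$ and their derivatives are evaluated at $t=r$.

*Lemma 3:* Suppose $\int\bar LU\,dx<0$. There is $\eta>0$ such that, for all small $\delta$ and all $Q\geqslant Q_0(\delta)$, Algorithm 1 has $C(\ell)>C_r(\ell)$ for every $\ell>\ell_{\min}$ outside $[\ell_1,\ell_2]$. The inequality also holds on $[\ell_1,\ell_2]$ if

$$\int\big[U\psi(L)a+V\mathcal A(\psi(L)a)\big]\,dx=0\quad\text{for all smooth }\psi. \tag{13}$$

The next lemma shows that the monotonicity in Lemma 2 fails for every noncoherent law.

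*Lemma 4:* If $F$ is not coherent, there are a point $x_0$ with $\nabla L\neq0$ and a smooth vector field $b$ near $x_0$ such that $\mathcal D=\partial_t+b\cdot\nabla$ satisfies $\mathcal DL=0$ and $\mathcal Da>0$ near $x_0$.

The proofs are in Appendices I and II.

### B. Proof of Theorem 2

Suppose that $\beta(\alpha)\leqslant\beta_r(\alpha)$ for some $\alpha\in(0,1)$, and let $\ell$ be a minimizer in (5). We claim that

$$C(\ell)\leqslant C_r(\ell)\quad\text{and}\quad\ell>\ell_{\min}. \tag{14}$$

The first part follows from $C(\ell)+\ell\alpha\leqslant\beta_r(\alpha)\leqslant C_r(\ell)+\ell\alpha$. If $\ell\leqslant\ell_{\min}$, then $C_r(\ell)=1-\ell\leqslant C(\ell)$, so $\ell$ is also a minimizer for $C_r$. Then (6) gives $P_0(L_r>\ell)\leqslant\alpha$. But this probability is one, because $L(r,\cdot)$ is analytic and nonconstant. This proves (14).

(a) Take $x_0$ and $b$ from Lemma 4, with $B$ inside the neighborhood given there. Let $V\geqslant0$ be a nonzero smooth function supported in the interior of $B$, and set

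$$U=-V\frac{\mathcal Da}{a}-\operatorname{div}(Vb)-\tfrac12\nabla^2V.$$

Write $U/\varphi_r$ as a difference of smooth nonnegative functions supported in the interior of $B$. Scale all weights down to meet their constraint.

Since $\mathcal D(\psi(L)a)=\psi(L)\mathcal Da$, integration by parts gives

$$\int V\mathcal A(\psi(L)a)\,dx=\int\psi(L)\big[V\mathcal Da+a\operatorname{div}(Vb)+\tfrac12a\nabla^2V\big]dx=-\int U\psi(L)a\,dx.$$

This is (13). Next, $b\cdot\nabla\bar L-\frac12\nabla^2\bar L=\mathcal D\bar L=0$, so

$$\int\bar LU\,dx=-\int\bar LV\frac{\mathcal Da}{a}\,dx<0.$$

Lemma 3 gives $C>C_r$ on $(\ell_{\min},\infty)$, so (14) is impossible.

(b) Choose $x_0$, $\ell_1$ and $\ell_2$ so that $P_0(L_r>\ell_k)\in\mathcal I$ for $k=1,2$. Take $v=w_+=0$ and $w_-\not\equiv0$. By Lemma 3, (14) forces $\ell\in[\ell_1,\ell_2]$. By (6),

$$P_0(R>\ell_2)\leqslant\alpha\leqslant P_0(R\geqslant\ell_1).$$

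As $\delta\to0$, $R\to L_r$ in probability, uniformly in $Q$, and $L_r$ has no atoms. So for small $\delta$ both bounds lie in $\mathcal I$, and hence $\alpha\in\mathcal I$. ■

## V. Application: Rayleigh targets

Theorem 2 does not quantify the improvement. We now do so for Rayleigh returns, which are constant over the search and have $F=\mathcal N(0,\mathrm I_2)$. With $Y_t=|W_t|^2/2$,

$$L_t=\frac{e^{Y_t/(1+t)}}{1+t},\qquad \beta_t(\alpha)=\alpha^{1/(1+t)},\qquad C_t(\ell)=t(1+t)^{-1-1/t}\ell^{-1/t}\quad(\ell\geqslant1). \tag{15}$$

Let $\Gamma(r)$ be the supremum of $\inf_\alpha\rho(\alpha)/r$ over all $Q$ and all policies with budget $r$. For coherent returns, Theorem 1 says that the corresponding quantity equals one.

For $z_-\in(0,1)$, let $z_+>1$ solve $z_+e^{-z_+}=z_-e^{-z_-}$, and define

$$\kappa=\max_{0<z_-<1}\ z_-e^{-z_-}\int_{z_-}^{z_+}\frac{e^z}{z^2}\,dz. \tag{16}$$

*Theorem 3:* For Rayleigh returns and every $p\in(0,1)$, $\displaystyle\lim_{r\to0}\Gamma(r)=e/\kappa$.

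The proof is in Appendix III. Numerically, the maximum in (16) is at $(z_-,z_+)\approx(0.152,\,3.20)$, with $\kappa\approx1.633$. Thus $e/\kappa\approx1.665$, or 2.21 dB.

The policies that approach this limit are cellwise and visit only part of the cells. Each visited cell is measured in small increments, up to a cap, for as long as $Y_t/t$ stays between $z_-$ and $z_+$. The cells that are skipped are compensated for at every false alarm level.

## VI. Conclusions and future work

For independent cells with static returns in Gaussian noise, exhaustive search can be improved at all false alarm levels, for large $Q$, exactly when the direction of the return is unknown. With a known direction, adaptation can only redistribute SNR along the ROC curve. With an unknown direction, two stages already give a uniform improvement.

We have not determined $\Gamma(r)$ at a fixed SNR, or how much of it two stages can achieve. Poisson observations, relevant to dose-limited imaging, and dependent cells are not covered by our proofs.

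## Appendix I: Proof of Lemma 3

Put $s=r-\delta$. Below, $c_1,c_2,\dots$ and $M$ are positive constants that do not depend on $\delta$, $\ell$ or $Q$.

*The budget.* The statistic $X$ has density $\bar L(s,\cdot)\varphi_s$, so the mean plan is

$$r+\delta^2\Big(\int\bar LU\,dx+\eta r+o(1)\Big).$$

Fix $\eta$ so that this is less than $r$ for small $\delta$. The plans are i.i.d. and bounded. By the law of large numbers, given the plan of cell $N$, the plans are carried out with probability at least $1-\epsilon_Q$. Here $\epsilon_Q\to0$ for fixed $\delta$, and the probability depends on cell $N$ only through its plan.

Let $f_\ell(y)=(y-\ell)_+$ for $\ell\geqslant\ell_0$, and $f_\ell(y)=(\ell-y)_+$ for $\ell<\ell_0$. The two forms differ by an affine function, and $R=L_\tau$ has mean one. Therefore

$$C(\ell)-C_r(\ell)=\pi_{2r}\eta\delta^2\Delta(\ell)+\sum_t\pi_t\,\mathrm E_0\big\{\chi_t(W_s)[f_\ell(L_t)-f_\ell(L_r)]\big\}. \tag{17}$$

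Here $\Delta=C_{2r}-C_r$, the sum is over $t\in\{r\pm\delta,r\pm\delta^2\}$, the weight $\chi_t$ is $v$ or $w_\pm$, and $\pi_t\in[1-\epsilon_Q,1]$.

*The long look.* We claim that

$$\Delta(\ell)\geqslant c_1\int e^{-M|x|^2}f_\ell(L(r,x))\,dx\quad\text{for all }\ell>0. \tag{18}$$

Let $\hat f_\ell(y)=|y-\ell|-f_\ell(y)$ be the other form, and let $\mathcal E=\{f_\ell(L_r)>0\}$. On $\mathcal E$ we have $\hat f_\ell(L_r)=0$. Applying the conditional Jensen inequality off $\mathcal E$ gives

$$\Delta(\ell)\geqslant\mathrm E_0\{\hat f_\ell(L_{2r});\mathcal E\}.$$

The function $L(2r,\cdot)$ is unbounded, and $L(2r,x_0)<\ell_0$. So there are two fixed balls on which it is at least $\ell_0+c_2$ and at most $\ell_0-c_2$, respectively. For each $\ell$, we have $\hat f_\ell(L(2r,\cdot))\geqslant c_2$ on one of them. From $W_r=x$, the point $W_{2r}$ lands in that ball with probability at least $c_3e^{-|x|^2/r}$. Since $f_\ell(L(r,x))\leqslant\ell_0+e^{|x|^2/2r}$, (18) follows.

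In particular, $\Delta(\ell)>0$ for $\ell>\ell_{\min}$. By continuity, $\Delta\geqslant c_4$ on $[\ell_1,\ell_2]$.

Let $\zeta$ be a smooth cutoff supported in the interior of $B$, equal to one on a neighborhood of the supports of the weights. Split the sum in (17) by writing $f_\ell(L(t,x))$ as a *near* part $\zeta f_\ell(L)$ plus a *far* part $(1-\zeta)f_\ell(L)$.

*The far part.* Drop the nonnegative terms at the times $t\neq r$. What remains requires $W$ to move, in time $\delta$, from the support of a weight to a point $x$ with $\zeta(x)<1$. Such a move has squared length at least a constant times $1+|x|^2$. For small $\delta$, the far part is therefore at least

$$-\int e^{-c_5(1+|x|^2)/\delta}f_\ell(L(r,x))\,dx\geqslant-c_1^{-1}e^{-c_5/\delta}\Delta(\ell). \tag{19}$$

*The near part.* For $t$ close to $r$ we have $L(t,B)\subset(\ell_1,\ell_2)$. Hence the near part vanishes when $\ell\notin[\ell_1,\ell_2]$. Together with (17) and (19), this proves the first claim.

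Now assume (13). After a rotation, $x\mapsto(L(t,x),x_2,\dots,x_d)$ is a diffeomorphism on $B$ that depends smoothly on $t$. For a smooth compactly supported $\chi$, the convolution $(\chi\varphi_s)*\varphi_{t-s}$ is smooth in $(s,t,x)$ up to $t=s$. Changing variables gives, for every continuous $f$,

$$\mathrm E_0\{\chi(W_s)\zeta(W_t)f(L_t)\}=\int_{\ell_1}^{\ell_2}k_\chi(s,t,y)f(y)\,dy.$$

The kernel $k_\chi$ does not depend on $f$, and it is smooth for $s\leqslant t$ near $r$. By Taylor's theorem, the near part equals

$$\delta^2\int k(y)f_\ell(y)\,dy+O(\delta^3+\epsilon_Q),\qquad k=\big(\partial_t^2k_v+\partial_tk_{w_+-w_-}\big)\big|_{s=t=r},$$

uniformly for $\ell\in[\ell_1,\ell_2]$.

To identify $k$, take $f$ smooth. On the supports of the weights, $\mathcal A(\zeta f(L))=\frac12f''(L)a$. Dynkin's formula then gives

$$\int kf\,dy=\tfrac12\int\big[Uf''(L)a+V\mathcal A(f''(L)a)\big]dx=0.$$

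Thus $k\equiv0$. On $[\ell_1,\ell_2]$, the term $\pi_{2r}\eta\delta^2\Delta$ exceeds all the errors once $\delta$ is small and then $Q$ is large. ■

## Appendix II: Proof of Lemma 4

Let $m=\langle\theta\rangle$ and $\Sigma=\mathrm{Cov}(\theta)$, so that $\Sigma$ is the Jacobian of $m$. Where $m\neq0$, put

$$\omega=m/|m|,\qquad u=\omega\cdot\theta,\qquad \xi=(\mathrm I-\omega\omega')\Sigma m.$$

For a constant $\lambda\geqslant0$, define

$$b=\frac{\langle|\theta|^2\rangle}{2|m|^2}\,m+\lambda\xi.$$

By (4), $\mathcal DL=0$ and

$$\frac{\mathcal Da}{L^2}=\mathcal D|m|^2=\langle|\theta|^2\rangle\langle u^2\rangle-|m|\langle u|\theta|^2\rangle+2\lambda|\xi|^2. \tag{20}$$

It suffices to make (20) positive at one point. There are three cases.

*1) $\xi\neq0$ at some point:* Take $\lambda$ large.

*2) $m(x_1)=0$ at some point $x_1$:* Then $\Sigma(x_1)=\langle\theta\theta'\rangle\neq0$, so $m\neq0$ at points arbitrarily near $x_1$. The vector $\omega$ lies in the linear span of the support of $F$, where $\langle\theta\theta'\rangle$ is positive definite. As these points tend to $x_1$, the first term of (20) stays bounded away from zero, and the second tends to zero.

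*3) $m$ never vanishes and $\xi\equiv0$:* We show that $F$ is then coherent. Since $\Sigma\omega$ is parallel to $\omega$, the Jacobian $H=(\mathrm I-\omega\omega')\Sigma/|m|$ of $\omega$ is symmetric and $H\omega=0$. So the integral curves of $\omega$ are straight lines, and $\omega(x+s\omega(x))=\omega(x)$ for all real $s$. Differentiating in $x$ gives

$$H(x+s\omega(x))\,(\mathrm I+sH(x))=H(x).$$

If $H(x)$ had an eigenvalue $\gamma\neq0$, applying this to its eigenvector with $s=-1/\gamma$ would give a contradiction. Hence $H\equiv0$, and $\omega$ is constant.

The component of $\theta$ orthogonal to $\omega$ now has zero mean and zero variance, so $F$ is concentrated on the line $\mathbb R\omega$. The function $s\mapsto L(r,s\omega)$ is increasing, because $m\cdot\omega>0$. It would tend to infinity as $s\to-\infty$ if $F$ gave mass to the negative half-line. So $F$ is coherent. ■

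## Appendix III: Proof of Theorem 3

### A. An auxiliary function

The expression in (16) tends to $0$ as $z_-\to1$. Integration by parts turns its integral into $\int_{z_-}^{z_+}e^zz^{-1}dz$, so it tends to $1$ as $z_-\to0$. It is about $1.63$ at $z_-=0.15$. The maximum is therefore attained. Fix a maximizer, and put $\varpi=z_\pm e^{-z_\pm}$. Differentiating with respect to $\varpi$ gives the first-order condition

$$\kappa=\frac1{1-z_-}+\frac1{z_+-1}. \tag{21}$$

Let $g$ be the convex $C^1$ function that vanishes on $[0,z_-]$, has $g''=\varpi e^z/(\kappa z^2)$ on $(z_-,z_+)$, and is affine beyond $z_+$. By (16), $g'(z_+)=1$.

On $(z_-,z_+)$, the function $zg''+(1-z)g'+g$ has derivative $zg'''+(2-z)g''=0$, and it equals $1/\kappa$ at $z_-$. Evaluating it at $z_+$ gives $g(z_+)=z_+-1$. Therefore

$$g(z)\geqslant(z-1)_+,\qquad zg''+(1-z)g'+g=\kappa^{-1}1_{(z_-,z_+)}(z), \tag{22}$$

with $g(z)=(z-1)_+$ outside $(z_-,z_+)$.

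We also need

$$\phi(z):=z(1-g'(z))\leqslant1/\kappa. \tag{23}$$

The function $\phi$ increases on $[0,z_-]$ and vanishes on $[z_+,\infty)$. In between, (22) gives

$$\phi'=(g+1-z)+\phi-1/\kappa\geqslant\phi-1/\kappa.$$

If $\phi$ exceeded $1/\kappa$, it would keep increasing up to $z_+$, which is impossible.

### B. The upper bound

Put $s=\log(1+t)$ and $Z=Y_t/(1+t)$, so that $\log L_t=Z-s$. Extend $P_1$ to the Brownian filtration up to time $Qr$ using the density $L_{Qr}$. By Girsanov's theorem, $W$ then has drift $W_t/(1+t)$. Under $P_j$, and in the clock $s$, the process $Z$ has generator

$$Z\partial_Z^2+(1+(2j-1)Z)\partial_Z.$$

Let $u_1=sg(Z/s)$ and $u_0=u_1-Z+s$. By (22), $u_1\geqslant(\log L_t)_+$ and $u_0\geqslant(-\log L_t)_+$. Write $z=Z/s$. Itô's formula, which applies because $g'$ is Lipschitz, shows that under $P_j$ the bounded process $1-e^{-u_j}$ has drift

$$e^{-u_j}\big[\kappa^{-1}1_{(z_-,z_+)}(z)+sz\,g'(z)(1-g'(z))\big]\,ds\leqslant\frac{1+s}{\kappa}\,ds\leqslant\frac{dt}{\kappa}.$$

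Here we used (23). The process tends to zero as $t\to0$, so optional sampling gives

$$\mathrm E_0(1-L_\tau)_+\leqslant\mathrm E_0\Lambda/\kappa,\qquad \mathrm E_1(1-1/L_\tau)_+\leqslant\mathrm E_1\Lambda/\kappa.$$

Both left sides equal $\mathrm E_0(L_\tau-1)_+$. By (2) and (7), $C(1)\leqslant r/\kappa$.

If $\inf_\alpha\rho(\alpha)>t$, then $C_t(1)\leqslant C(1)\leqslant r/\kappa$. The function $C_t(1)$ is increasing, and $C_t(1)\sim t/e$ as $t\to0$ by (15). Hence $\limsup_{r\to0}\Gamma(r)\leqslant e/\kappa$.

### C. Achievability

*1) A stopping time:* Under $P_0$, $Y$ has generator $y\partial_y^2+\partial_y$. Let $\sigma$ be the first $t\geqslant1$ with $Y_t/t\notin(z_-,z_+)$. On $[z_-,z_+]$ define

$$g_0(z)=1-\kappa g(z)+\frac{z-1}{1-z_-}.$$

By (21), $g_0$ vanishes at both endpoints. It is strictly concave, and so positive inside. By (22), $tg_0(Y_t/t)$ has zero drift before $\sigma$. Hence

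$$n\,\mathrm E_0\{g_0(Y_n/n);\sigma>n\}$$

is a positive constant for $n\geqslant1$. It follows that $P_0(\sigma>n)$ is at least a constant times $1/n$, so $\mathrm E_0\sigma=\infty$.

The process $tg(Y_t/t)$ has drift $1/\kappa$ before $\sigma$, and it equals $(Y_t-t)_+$ at $\sigma$. On $[z_-,z_+]$, the function $g-(z-1)_+$ is Lipschitz and vanishes at the endpoints, so it is at most a constant times $g_0$. Therefore

$$\mathrm E_0(Y_{\sigma\wedge n}-\sigma\wedge n)_+\geqslant\kappa^{-1}\mathrm E_0(\sigma\wedge n)-O(1).$$

Fix $\epsilon\in(0,1/\kappa)$. For a large integer $n$, the left side exceeds $(\kappa^{-1}-\epsilon)\mathrm E_0(\sigma\wedge n)$.

Now test for exit only on a dyadic grid in $[1,n]$, stopping at $n$ at the latest. A path that reaches the boundary crosses it immediately, so these discrete times converge almost surely to $\sigma\wedge n$ as the grid is refined. By dominated convergence, one of them, $\sigma'$, satisfies

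$$\mathrm E_0(Y_{\sigma'}-\sigma')_+>(\kappa^{-1}-\epsilon)\,\mathrm E_0\sigma'.$$

*2) A procedure for one cell:* Run $\sigma'$ with time scaled by a small $t_0$. Under $P_0$, the resulting pair $(\tau,Y_\tau)$ can be realized as $t_0(\sigma',Y_{\sigma'})$. As $t_0\to0$, (15) gives $(L_\tau-1)/t_0\to Y_{\sigma'}-\sigma'$. Also $\mathrm E_j\tau/t_0\to\mathrm E_0\sigma'$ for $j=0,1$, since $\sigma'$ is bounded and $\mathrm E_0|L_\tau-1|\to0$.

Let $\mu=(1-p)\mathrm E_0\tau+p\mathrm E_1\tau$ and $O(\ell)=\mathrm E_0(L_\tau-\ell)_+-(1-\ell)_+$. By Fatou's lemma we can fix $t_0$ so that $O(1)>(\kappa^{-1}-\epsilon)\mu$. By continuity, the same inequality holds for $O(\ell)$ on some interval $|\ell-1|\leqslant\gamma<1$. Since $\tau\geqslant t_0$, we also have $O(\ell)\geqslant C_{t_0}(\ell)$ for $\ell\geqslant1$.

*3) The policy:* Let $r<\mu$. Apply this procedure to cells $1,2,\dots$ in turn, starting a new cell only if the remaining budget is at least $nt_0$. Whether a cell is started is independent of its own state. By the law of large numbers, the expected fraction of started cells is at least $(1-\epsilon)r/\mu$ for large $Q$. Thus

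$$C(\ell)-(1-\ell)_+\geqslant(1-\epsilon)\frac r\mu\,O(\ell).$$

Put $t=e(1-\epsilon)(\kappa^{-1}-\epsilon)r$. We check that $C\geqslant C_t$ for small $r$, in three ranges.

- For $|\ell-1|\leqslant\gamma$, we have $C(\ell)-(1-\ell)_+\geqslant t/e\geqslant C_t(1)\geqslant C_t(\ell)-(1-\ell)_+$.
- For $\ell<1-\gamma$, we have $C_t(\ell)=1-\ell\leqslant C(\ell)$, because $L_t\geqslant1/(1+t)\geqslant1-\gamma$.
- For $\ell>1+\gamma$, we have $C_t(\ell)\leqslant(t/e)\ell^{-1/t}$, while $C(\ell)$ is at least a constant times $r\ell^{-1/t_0}$. The latter is larger throughout this range when $r$ is small.

By (5), $\beta\geqslant\beta_t$, so $\rho\geqslant t$ at every level. Letting $r\to0$ and then $\epsilon\to0$ gives $\liminf_{r\to0}\Gamma(r)\geqslant e/\kappa$. ■
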